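# Lagrange multipliers theorem for $n$ equality constraints differentiable on $n$-dimensional sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Lagrange multipliers theorem in normed spaces for $n$ equality constraints that have a surjective linear directional derivative and are continuous, and differentiable at the solution, only on $n$-dimensional sections. The objective is assumed differentiable at the solution on $(n+1)$-dimensional sections. For $n\ge2$, none of these three dimensions can be lowered. More generally, for a fixed complement $F\neq\{0\}$ of the nonzero kernel of the derivative, we determine exactly which continuity and differentiability assumptions along subspaces of $F$ imply the theorem. We also treat inequality constraints and, under invexity and a constraint qualification, saddle point criteria.

*Keywords:* Lagrange multipliers theorem; Finite-dimensional sections; Principal minors; Saddle point

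## 1. Introduction

Let $E$ be a real normed space and $U\subset E$ an open set. Let $f,c_1,\dots,c_p:U\to\mathbb R$ and $g=(g_1,\dots,g_n):U\to\mathbb R^n$, where $n\ge1$ and $p\ge0$. We look for multipliers at a local solution $u$ of the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g(x)=0,\quad c_j(x)\le0\quad\forall j=1,\dots,p .
$$

Halkin [11] obtained a multiplier rule for data that are continuous near $u$ and Fréchet differentiable at $u$; see also [9,12]. Blot [4] removed the continuity near $u$ of $f$ and the $c_j$. Yilmaz [16] extended Blot's rule to normed spaces under Hadamard differentiability.

Other extensions rest on assumptions of a different kind, and our results do not contain them. Ioffe [13] and Ye [15] allow nondifferentiable Lipschitz data, and Bachir and Blot [2] allow infinitely many constraints. Jourani and Silva [14] treat Gâteaux differentiable data when the objective is Lipschitz and the constraint system is calm.

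For $n=1$, An, Du, Duc and Tuoc [1] showed that smoothness on two-dimensional sections is enough. Duc, Hoang and Nguyen [8, Theorem 2.1] extended this to every $n$. They fix an $n$-dimensional subspace $F$ with $Dg(u)(F)=\mathbb R^n$. They assume that $g$ is continuous along $F$, and that $f$ and $g$ are differentiable at $u$ along each space $F+\mathbb Rv$. Thus [8], like [4,11,16], needs the equality constraints to be differentiable on sections of dimension $n+1$.

In Section 2 we keep the assumptions of [8] on $f$ and on the continuity of $g$, and replace its differentiability assumption on $g$ by a transversality condition that involves only $n$-dimensional sections (Theorems 2.1 and 2.2). We then show that, among assumptions expressed through subspaces of $F$ in the manner of [8], ours are necessary as well as sufficient (Theorem 2.3). Two consequences follow.

- Suppose that, in this setting, each $g_i$ is differentiable only along the spaces $Z_i+\mathbb Rv$, for one hyperplane $Z_i$ of $F$. Then the rule holds for all such problems exactly when the matrix describing $Z_1,\dots,Z_n$ has no zero principal minor (Corollary 2.1).
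- Suppose that smoothness is imposed on all sections up to a given dimension, in a space of dimension greater than $n$. Then the least dimensions that give the rule are $n+1$ for the differentiability of $f$, $n$ for the differentiability of $g$, and $n$ for the continuity of $g$ (Corollary 2.2).

As in [8,11], we solve the rescaled constraints on slices parallel to $F$ by a topological argument. Here, however, the rescaled maps need not converge uniformly on spheres, and a box suited to the Poincaré–Miranda theorem need not exist (Remark 2.4). The new step, Lemma 2.1, constructs a bounded domain, in general nonconvex, on each face of which one combination of the constraints has a known sign. In Section 3 we apply the results to the saddle point criteria of Bector, Chandra and Abha [3].

## 2. Lagrange multipliers rule

Fix $u\in U$ and a linear subspace $X$ of $E$. Linear maps on $X$ are not assumed continuous. Let $V$ and $Z$ be finite-dimensional subspaces of $X$, and put $Z(v)=Z+\mathbb Rv$. We call a map $\varphi:U\to\mathbb R^k$

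(i) *$X$-differentiable at $u$* if there is a linear map $D\varphi(u):X\to\mathbb R^k$ such that $t^{-1}(\varphi(u+ty)-\varphi(u))\to D\varphi(u)y$ as $t\to0$, for each $y\in X$;

(ii) *differentiable at $u$ along $V$* if, in addition, $\varphi(u+y)=\varphi(u)+D\varphi(u)y+o(\|y\|)$ as $y\to0$ in $V$;

(iii) *$(X,Z)$-differentiable at $u$* if it is differentiable at $u$ along $Z(v)$ for every $v\in X$;

(iv) *$(X,Z)$-continuous at $u$* if for every $v\in X$ there is $\varepsilon>0$ such that $Z\ni z\mapsto\varphi(x+z)$ is continuous at $0$ whenever $x\in u+Z(v)$ and $\|x-u\|<\varepsilon$.

**Remark 2.1.** Notions (i), (iii) and (iv) come from [8]. The sequential definition of (iii) used there is equivalent to ours by [8, Remark 2.2]. The definition of (iv) used there implies ours, since it lets $x$ range over a larger set.

Properties (iii) and (iv) pass to subspaces of $Z$, and $(X,\{0\})$-differentiability is the same as $X$-differentiability. If $\varphi$ is differentiable at $u$ along $V$, then

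$$
\lim_{t\to0}\frac{\varphi(u+ty)-\varphi(u)}t= D\varphi(u)y\quad\text{uniformly for $y$ in bounded subsets of }V. \tag{1}
$$

From now on, $F$ denotes an $n$-dimensional subspace of $X$.

**Definition 2.1.** A map $g:U\to\mathbb R^n$ is *transversally $(X,F)$-differentiable at $u$* if it is $X$-differentiable at $u$ and, for every $h\in F\setminus\{0\}$, there are $\lambda\in\mathbb R^n$ and a subspace $Z\subset F$ such that

$$
\langle\lambda,Dg(u)h\rangle\ne0,\qquad Z+\mathbb Rh=F,\qquad \langle\lambda,g\rangle\text{ is $(X,Z)$-differentiable at }u .
$$

**Remark 2.2.** This property makes $Dg(u)$ injective on $F$, so $Dg(u)(F)=\mathbb R^n$. Conversely, suppose that $Dg(u)(F)=\mathbb R^n$. Then the property holds if $g$ is $(X,F)$-differentiable at $u$, as assumed in [8]. It also holds if $g$ is differentiable at $u$ along all subspaces of dimension at most $n$: take for $Z$ a hyperplane of $F$ that misses $h$. For $n=1$, it requires nothing beyond $X$-differentiability and $Dg(u)(F)=\mathbb R$.

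We begin with a geometric lemma.

**Lemma 2.1.** *Let $a_1,\dots,a_N,b_1,\dots,b_N$ be linear forms on $F$. Assume that for every $h\in F\setminus\{0\}$ there is $k$ with $a_k(h)b_k(h)\ne0$. Put*

$$
W=\bigcup_{k=1}^N\{z\in F:\ |a_k(z)|\ge1,\ b_k(z)\in\mathbb Z\}.
$$

*Then there is a bounded open set $\Omega\subset F$ with $0\in\Omega$ and $\partial\Omega\subset W$.*

**Proof.** The set $W$ is closed and does not contain $0$. Let $\Omega$ be the component of $0$ in $F\setminus W$. It is open and path connected, and $\partial\Omega\subset W$. It remains to show that $\Omega$ is bounded.

By compactness of the unit sphere, there is $\kappa\in(0,1]$ such that $\|a_k\|\le\kappa^{-1}$ for all $k$ and

$$
\max_k\min\{|a_k(h)|,|b_k(h)|\}\ge\kappa\|h\|\quad\forall h\in F. \tag{2}
$$

Put $q=4\kappa^{-2}$. By the *span* of a path we mean the distance between its endpoints. An index $k$ is *confined* on a path if $b_k$ takes no integer value on that path.

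Suppose that some path in $F\setminus W$ has span at least $q^{N+1}$. We claim that, for each $m=0,\dots,N+1$, some path in $F\setminus W$ has span at least $q^{N+1-m}$ and at least $m$ confined indices.

The claim holds for $m=0$. Let $\gamma$ be such a path for some $m\le N$, with endpoints $x,y$ and span $d\ge q$. By (2), there is $k$ with

$$
|a_k(x-y)|\ge\kappa d,\qquad |b_k(x-y)|\ge\kappa d\ge4 .
$$

By the second inequality and the intermediate value theorem, $k$ is not confined on $\gamma$. By the first, we may assume that $|a_k(x)|\ge\kappa d/2$, reversing $\gamma$ if necessary.

Let $\gamma'$ be the part of $\gamma$ from $x$ to the first point at distance $d/q$ from $x$. On $\gamma'$ we have

$$
|a_k|\ge\frac{\kappa d}2-\frac d{\kappa q}=\frac{\kappa d}4\ge1 .
$$

Since $\gamma'$ avoids $W$, the index $k$ is confined on $\gamma'$. Every index confined on $\gamma$ remains confined on $\gamma'$, and the span of $\gamma'$ is $d/q\ge q^{N-m}$. This proves the claim by induction.

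The case $m=N+1$ is impossible, as there are only $N$ indices. Hence $\|z\|<q^{N+1}$ for all $z\in\Omega$. $\square$

The next lemma extends [8, Lemma 2.1]. We use the Poincaré–Bohl theorem, which follows from the homotopy invariance of the Brouwer degree [7, Chapter 1], in the following form.

*Let $\Omega\subset F$ be a bounded open neighborhood of $0$, let $A:F\to\mathbb R^n$ be a linear isomorphism, and let $G:\overline\Omega\to\mathbb R^n$ be continuous. If $(1-s)Az+sG(z)\neq0$ for all $z\in\partial\Omega$ and $s\in[0,1]$, then $G$ has a zero in $\Omega$.*

**Lemma 2.2** (Implicit mapping theorem). *Let $g$ be $(X,F)$-continuous and transversally $(X,F)$-differentiable at $u$. Let $v\in X$ satisfy $Dg(u)v=0$. Then there are $t_0>0$ and a map $\zeta:(0,t_0)\to F$ such that*

$$
\lim_{t\downarrow0}\zeta(t)=0,\qquad g\bigl(u+t(v+\zeta(t))\bigr)=g(u)\quad\forall t\in(0,t_0).
$$

**Proof.** Put $A=Dg(u)$. For each unit vector $h\in F$, choose $(\lambda,Z)$ as in Definition 2.1. If $Z=F$, replace it by a hyperplane of $F$ that misses $h$. Then $Z=\ker b$ for some linear form $b$ on $F$, and $\langle\lambda,Ah\rangle\, b(h)\ne0$. This inequality persists near $h$.

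By compactness, we obtain finitely many pairs $(\lambda_k,Z_k)$, with $Z_k=\ker b_k$, such that $\langle\lambda_k,g\rangle$ is $(X,Z_k)$-differentiable at $u$ and the forms $b_k$ and $a_k=\langle\lambda_k,A\,\cdot\,\rangle|_F$ satisfy the assumption of Lemma 2.1. Take $\Omega$ from that lemma, and choose $R$ with $\overline\Omega\subset B_R=\{z\in F:\|z\|\le R\}$.

By $(X,F)$-continuity, there is $t_1>0$ such that

$$
G_t(z)=t^{-1}\bigl(g(u+t(v+z))-g(u)\bigr)
$$

is defined and continuous on $B_R$ for each $t\in(0,t_1)$.

Fix $\delta\in(0,1]$. Only finitely many of the sets

$$
P_{k,j}=\{z\in F:\ \|z\|\le\delta R,\ b_k(z)=\delta j\},\qquad 1\le k\le N,\quad j\in\mathbb Z,
$$

are nonempty. If $z_0\in P_{k,j}$, then $v+P_{k,j}$ is a bounded subset of $Z_k(v+z_0)$. By (1) and $Av=0$, there is therefore $\tau(\delta)\in(0,t_1)$ such that

$$
|\langle\lambda_k,G_t(z)\rangle-a_k(z)|<\delta\qquad\text{for all $k,j$, all }z\in P_{k,j}\text{ and all }t\in(0,\tau(\delta)). \tag{3}
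$$

Let $0<t<\tau(\delta)$ and $z\in\partial(\delta\Omega)$. Since $z\in\delta W$, there are $k,j$ with $z\in P_{k,j}$ and $|a_k(z)|\ge\delta$. By (3), for all $s\in[0,1]$,

$$
\langle\lambda_k,(1-s)Az+sG_t(z)\rangle=a_k(z)+s\bigl(\langle\lambda_k,G_t(z)\rangle-a_k(z)\bigr)\ne0 .
$$

By the Poincaré–Bohl theorem, $G_t$ has a zero in $\delta\Omega$.

Put $t_0=\tau(1)$. For $0<t<t_0$, let $\zeta(t)$ be a zero of $G_t$ in $B_R$ of least norm. Then $\|\zeta(t)\|\le\delta R$ whenever $t<\min\{t_0,\tau(\delta)\}$. Since $\delta$ is arbitrary, $\zeta(t)\to0$. $\square$

**Theorem 2.1.** *Let $M=\{x\in U:g(x)=g(u)\}$. Assume that*

(i) *$u$ is a local minimizer or a local maximizer of $f$ on $M$;*

(ii) *$f$ is $(X,F)$-differentiable at $u$;*

(iii) *$g$ is $(X,F)$-continuous and transversally $(X,F)$-differentiable at $u$.*

*Then there is a unique linear form $\Lambda$ on $\mathbb R^n$ such that*

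$$
Df(u)y=\Lambda(Dg(u)y)\quad\forall y\in X. \tag{4}
$$

**Proof.** Replacing $f$ by $-f$ if necessary, we may assume that $u$ is a local minimizer. Let $v\in\ker Dg(u)$, and take $\zeta$ from Lemma 2.2. The points $u+t(v+\zeta(t))$ lie in $M$ and tend to $u$. By (1) with $V=F(v)$, and the continuity of $Df(u)$ on $F(v)$,

$$
Df(u)v=\lim_{t\downarrow0}\frac{f(u+t(v+\zeta(t)))-f(u)}t\ge0 .
$$

The same holds for $-v$. So $Df(u)$ vanishes on $\ker Dg(u)$. Since $Dg(u)$ is onto, $Df(u)$ factors through it in exactly one way. $\square$

For problem $(P)$, put $I=\{j:c_j(u)=0\}$. The Mangasarian–Fromovitz condition on the inequalities reads

$$
\exists w\in X:\qquad Dg(u)w=0,\qquad Dc_j(u)w<0\quad\forall j\in I. \tag{MF}
$$

**Theorem 2.2.** *Let $u$ be a local solution of $(P)$. Assume that*

(i) *$f$ and the $c_j$ with $j\in I$ are $(X,F)$-differentiable at $u$;*

(ii) *for all $j\notin I$ and $v\in X$, the restriction of $c_j$ to $U\cap(u+F(v))$ is upper semicontinuous at $u$;*

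(iii) *$g$ is $(X,F)$-continuous and transversally $(X,F)$-differentiable at $u$.*

*Then there are $\lambda\in\mathbb R^n$ and a nonzero $(\mu_0,\dots,\mu_p)\in\mathbb R_+^{p+1}$ such that*

$$
\mu_0Df(u)+\langle\lambda,Dg(u)\,\cdot\,\rangle+\sum_{j\in I}\mu_jDc_j(u)=0\ \text{ on }X,\qquad \mu_j=0\quad\forall j\in\{1,\dots,p\}\setminus I. \tag{5}
$$

*If* (MF) *holds, we can take $\mu_0=1$.*

**Proof.** Suppose that some $v\in\ker Dg(u)$ satisfies $Df(u)v<0$ and $Dc_j(u)v<0$ for all $j\in I$. Put $x_t=u+t(v+\zeta(t))$, with $\zeta$ from Lemma 2.2, so that $g(x_t)=0$. By (i), (ii) and (1), for small $t>0$ we have $f(x_t)<f(u)$ and $c_j(x_t)<0$ for all $j$. This contradicts the local optimality of $u$.

Hence the linear subspace

$$
\bigl\{\bigl(Df(u)v,(Dc_j(u)v)_{j\in I}\bigr):\ v\in\ker Dg(u)\bigr\}
$$

misses the open negative orthant. By separation, it is orthogonal to a nonzero vector $(\mu_0,(\mu_j)_{j\in I})\ge0$. Set the remaining $\mu_j$ equal to $0$. The form $\mu_0Df(u)+\sum_{j\in I}\mu_jDc_j(u)$ vanishes on $\ker Dg(u)$, so it factors through $Dg(u)$. This gives (5).

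If (MF) holds and $\mu_0=0$, evaluating (5) at $w$ gives a contradiction. So $\mu_0>0$ under (MF), and we divide by it. $\square$

**Remark 2.3.** In our notation, [8, Theorem 2.2] uses sections of dimension $n+p+1$ and requires the derivatives of all $n+p$ constraints to be independent. Its assumptions imply ours, including (MF).

That theorem also asserts that every inequality constraint is active and has a nonzero multiplier. This part is incorrect, as one sees by minimizing $x^2$ on $\mathbb R^2$ subject to $y=0$ and $x-1\le0$. It must be replaced by the weak sign condition and the complementarity in (5).

We now show that the assumptions of Theorem 2.1 cannot be weakened by passing to other subspaces of $F$. We use a form of the classical Genocchi–Peano construction; see [5].

**Lemma 2.3.** *For every $k\ge1$ there is a function $\theta_k:\mathbb R^k\to[0,1]$, of class $C^\infty$ outside $0$, such that*

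(i) *$\theta_k(0)=0$ and $\theta_k(s,s^2,\dots,s^k)=1$ for all $s\neq0$;*

(ii) *the restriction of $\theta_k$ to any proper linear subspace vanishes near $0$.*

*In particular, $\theta_k$ is $C^\infty$ on every proper affine subspace.*

**Proof.** Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put $\theta_k(y)=0$ if $y_1=0$, and

$$
\theta_k(y)=\chi\Bigl(y_1^{-2k-2}\sum_{j=2}^k(y_j-y_1^j)^2\Bigr)\quad\text{if }y_1\ne0 .
$$

Then (i) holds. If $\theta_k(y)\ne0$, then

$$
y_1\ne0,\qquad |y_j-y_1^j|<|y_1|^{k+1}\quad\forall j=2,\dots,k. \tag{6}
$$

Thus $\theta_k$ vanishes near each nonzero point with $y_1=0$, and so it is smooth outside $0$.

Consider a hyperplane $\sum_j\beta_jy_j=0$, and let $m$ be the least index with $\beta_m\ne0$. At its points satisfying (6), we have $0=\beta_my_1^m+O(|y_1|^{m+1})$ as $y_1\to0$. This is impossible for small $y_1\ne0$, which proves (ii). $\square$

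Fix a linear map $A:X\to\mathbb R^n$ with $A(F)=\mathbb R^n$. Let $\mathcal O$ be any set of subspaces of $F$. Let $\mathcal C$ and $\mathcal D$ be any sets of pairs $(\lambda,Z)$, where $\lambda\in\mathbb R^n$ and $Z$ is a subspace of $F$. We call $(f,g)$ *admissible* if $f$ and $g$ are $X$-differentiable at $u$, $Dg(u)=A$, and

- $f$ is $(X,Z)$-differentiable at $u$ for all $Z\in\mathcal O$;
- $\langle\lambda,g\rangle$ is $(X,Z)$-continuous at $u$ for all $(\lambda,Z)\in\mathcal C$;
- $\langle\lambda,g\rangle$ is $(X,Z)$-differentiable at $u$ for all $(\lambda,Z)\in\mathcal D$.

We assume that $\mathcal D$ contains all pairs $(\lambda,\{0\})$. This does not change the admissible class.

**Theorem 2.3.** *Let $F\ne X$. The following statements are equivalent.*

(a) *For every admissible pair $(f,g)$ such that $u$ minimizes $f$ on $\{x\in U:g(x)=g(u)\}$, there is a linear form $\Lambda$ satisfying* (4).

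(b) *The following three conditions hold:*

- (b1) *$F\in\mathcal O$;*
- (b2) *the vectors $\lambda$ with $(\lambda,F)\in\mathcal C$ span $\mathbb R^n$;*
- (b3) *for every $h\in F\setminus\{0\}$ there is $(\lambda,Z)\in\mathcal D$ with $\langle\lambda,Ah\rangle\ne0$ and $Z+\mathbb Rh=F$.*

**Proof.** Assume (b), and let $(f,g)$ be admissible. By (b2), each $g_i$ is a linear combination of $(X,F)$-continuous functions. By (b1) and (b3), the differentiability assumptions of Theorem 2.1 hold as well. That theorem gives (a).

For the converse, we translate so that $u=0$. Let $h_1,\dots,h_n$ be a basis of $F$; the vector $h_1$ will be specified when it matters. Define linear forms $z_1,\dots,z_n$ on $X$ by

$$
Ax=\sum_{j=1}^nz_j(x)Ah_j .
$$

Since $X=F\oplus\ker A$ and $F\ne X$, there are $v_0\in\ker A$ and a linear form $r$ on $X$ with $r(v_0)=1$ and $r|_F=0$. Extend $r$ and $z=(z_1,\dots,z_n)$ linearly to $E$. Polynomials in $(r,z)$ are smooth on every finite-dimensional affine subspace of $E$.

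In each step below we define $f$ and $g=\sum_jH_jAh_j$. We check that $(f,g)$ is admissible, that $f$ vanishes on $g^{-1}(0)$, which contains $0$, and that $Df(0)v_0=1$. Since $Av_0=0$, this disproves (a).

*Step 1.* Suppose that (b1) fails. Put

$$
f=r\bigl(1-\theta_{n+1}(r,z_1,\dots,z_n)\bigr),\qquad H_j=z_j-r^{j+1}\quad(1\le j\le n).
$$

The map $g$ is polynomial in $(r,z)$, and $Dg(0)=A$. If $V\subset X$ and $\dim V\le n$, then $(r,z)$ maps $V$ into a proper subspace of $\mathbb R^{n+1}$. So $f=r$ near $0$ in $V$.

This applies to $V=Z(v)$ for every proper subspace $Z$ of $F$. Hence the pair is admissible and $Df(0)=r$. On $g^{-1}(0)$ we have $(r,z)=(r,r^2,\dots,r^{n+1})$, so $f=0$ there.

*Step 2.* Suppose that (b2) fails. Choose $h_1\ne0$ with $\langle\lambda,Ah_1\rangle=0$ whenever $(\lambda,F)\in\mathcal C$. Put

$$
f=r,\qquad H_1=z_1+r^2\bigl(1-\theta_n(z)\bigr),\qquad H_j=z_j-z_1^j\quad(2\le j\le n).
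$$

On each finite-dimensional subspace of $X$ we have $g(x)=Ax+O(\|x\|^2)$ as $x\to0$. So all differentiability requirements hold.

Let $(\lambda,Z)\in\mathcal C$. If $Z=F$, then $\langle\lambda,g\rangle$ does not involve $H_1$ and is polynomial. If $Z\ne F$, then $z$ maps each translate of $Z$ into a proper affine subspace of $\mathbb R^n$, so $g$ is continuous on that translate. Hence the pair is admissible.

At a zero of $g$ we have $z=(z_1,z_1^2,\dots,z_1^n)$. If $z_1\neq0$, then $H_1=z_1\ne0$, which is impossible. So $z=0$ and $H_1=r^2=0$, which gives $f=0$.

*Step 3.* Suppose that (b3) fails for $h=h_1$. Since $\mathcal D$ contains all pairs $(\lambda,\{0\})$, we have $n\ge2$. Put $\pi=(r,z_2,\dots,z_n)$ and

$$
f=r-z_1,\qquad H_1=z_1-r\,\theta_n(\pi),\qquad H_j=z_j-r^j\quad(2\le j\le n).
$$

The function $y\mapsto y_1\theta_n(y)$ is continuous on $\mathbb R^n$. So $g$ is continuous on every finite-dimensional affine subspace.

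If $V\subset X$ is a finite-dimensional subspace with $\pi(V)\ne\mathbb R^n$, then $\theta_n(\pi)$ vanishes near $0$ in $V$. Taking for $V$ the lines through $0$, we see that $g$ is $X$-differentiable with $Dg(0)=A$. Moreover, $g$ is differentiable at $0$ along every such $V$.

Let $(\lambda,Z)\in\mathcal D$. If $\langle\lambda,Ah_1\rangle=0$, then $\langle\lambda,g\rangle$ is polynomial. Otherwise $Z+\mathbb Rh_1\ne F$. Since $\ker(\pi|_F)=\mathbb Rh_1$, we then have

$$
\dim\pi(Z(v))\le\dim\pi(Z)+1=\dim(Z+\mathbb Rh_1)\le n-1\quad\forall v\in X .
$$

So $g$ is $(X,Z)$-differentiable at $0$, and the pair is admissible.

On $g^{-1}(0)$ we have $\pi=(r,r^2,\dots,r^n)$. Hence $z_1=r$ and $f=0$ there. Finally, $Df(0)v_0=r(v_0)-z_1(v_0)=1$. $\square$

Theorem 2.3 concerns classes of problems defined by subspaces of one fixed $F$. It does not classify assumptions along subspaces outside $F$.

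When each constraint is assigned a single hyperplane, (b3) becomes a determinant test. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and now let $h_j\in F$ be defined by $Ah_j=e_j$. For a real $n\times n$ matrix $B$ with nonzero rows, put

$$
Z_i=\Bigl\{\sum_js_jh_j:\ s\in\mathbb R^n,\ (Bs)_i=0\Bigr\},\qquad i=1,\dots,n .
$$

**Corollary 2.1.** *Let $F\neq X$. Consider all pairs $(f,g)$ such that $u$ minimizes $f$ on $\{g=g(u)\}$ and, at $u$, the function $f$ is $(X,F)$-differentiable, $g$ is $(X,F)$-continuous, each $g_i$ is $(X,Z_i)$-differentiable, and $Dg(u)=A$. Every such pair has a multiplier $\Lambda$ satisfying* (4) *if and only if all principal minors of $B$ are nonzero.*

**Proof.** Apply Theorem 2.3 with $\mathcal O=\{F\}$, with $\mathcal C$ consisting of the pairs $(e_i,F)$, and with $\mathcal D$ consisting of the pairs $(e_i,Z_i)$ and $(\lambda,\{0\})$. For $n=1$, both (b3) and the condition on $B$ hold. For $n\ge2$, condition (b3) says that

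$$
\forall s\in\mathbb R^n\setminus\{0\}\quad\exists i:\quad s_i(Bs)_i\ne0. \tag{7}
$$

If $s\ne0$ violates (7) and has support $S$, then $B_{SS}s_S=0$, so $\det B_{SS}=0$. Conversely, a nonzero vector in the kernel of some $B_{SS}$, extended by zeros, violates (7). $\square$

**Remark 2.4.** Matrices with nonzero principal minors are called nondegenerate in complementarity theory, where their description by (7) is standard [6]. If $B$ is the identity, Lemma 2.2 can be proved with the Poincaré–Miranda theorem on a cube; see [10] for that theorem and its extensions to other convex domains. The following example shows why we need other domains.

Let $E=X=U=\mathbb R^3$ with coordinates $(r,x,y)$, let $u=0$, and let $F=\{r=0\}$. Put

$$
\rho(r,s)=\frac{r^3s}{r^4+s^2},\qquad\rho(0,0)=0,
$$

$$
g_1=x+r^2+\rho(r,x+2y),\qquad g_2=y+r^2+\rho(r,2x+y).
$$

Since $|\rho|\le|r|/2$, the map $g$ is continuous. On each line through the origin of $\mathbb R^2$ we have $\rho=O(r^2)$. Hence $g_i$ is $(X,Z_i)$-differentiable at $0$ for

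$$
B=\begin{pmatrix}1&2\\2&1\end{pmatrix}.
$$

The principal minors are $1$, $1$ and $-3$, so Corollary 2.1 applies.

On the other hand, $\rho(r,r^2)=r/2$. Using the points with $(x+2y,2x+y)$ equal to $(r^2,0)$ or $(0,r^2)$, we see that no nontrivial linear combination of $g_1$ and $g_2$ is Fréchet differentiable at $0$. Since these combinations are Gâteaux differentiable at $0$ and the dimension is finite, none is Hadamard differentiable at $0$ or Lipschitz near $0$. So $g$ does not meet the assumptions of [4,8,11,13,16] for a rule on $X=\mathbb R^3$.

Finally, consider a parallelogram

$$
-\alpha'\le x+2y\le\alpha,\qquad-\beta'\le2x+y\le\beta,\qquad \alpha,\alpha',\beta,\beta'>0 .
$$

Its side $x+2y=\alpha$ avoids $\{x=0\}$ only if $\alpha>2\beta$. Its side $2x+y=\beta$ avoids $\{y=0\}$ only if $\beta>2\alpha$. Thus no such parallelogram gives each $Dg_i(0)$ a constant sign on each of the sides parallel to $Z_i$.

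**Corollary 2.2.** *Let $u$ be a local solution of $(P)$, and let the $c_j$ with $j\notin I$ be upper semicontinuous at $u$. Assume that*

(i) *$f$ and the $c_j$ with $j\in I$ are differentiable at $u$ along every subspace of $X$ of dimension at most $n+1$;*

(ii) *$g$ is continuous on $U\cap T$ for every affine subspace $T\subset u+X$ of dimension at most $n$;*

(iii) *$g$ is differentiable at $u$ along every subspace of $X$ of dimension at most $n$.*

*Then* (5) *holds for some nonzero $(\lambda,\mu_0,\dots,\mu_p)\in\mathbb R^n\times\mathbb R^{p+1}_+$.*

*If $\dim X>n$, this statement becomes false when the bound in* (i) *or in* (ii) *is lowered by one. If also $n\ge2$, the same is true of* (iii). *These failures occur even with $p=0$ and $Dg(u)$ onto.*

**Proof.** If $Dg(u)$ is not onto, take all $\mu_j=0$ and a nonzero $\lambda$ orthogonal to its range. Otherwise, choose $F$ with $Dg(u)(F)=\mathbb R^n$, and apply Remark 2.2 and Theorem 2.2.

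The pairs in Steps 1, 2 and 3 of the proof of Theorem 2.3 satisfy the lowered forms of (i), (ii) and (iii), respectively. Each satisfies the other two assumptions in every finite dimension. For these pairs, evaluating (5) at $v_0$ gives $\mu_0=0$. The surjectivity of $A$ then gives $\lambda=0$. $\square$

**Remark 2.5.** Hadamard differentiability at $u$ implies differentiability along every finite-dimensional subspace, and $U$ may be replaced by a smaller neighborhood of $u$. So Corollary 2.2 and Theorem 2.2, with $X=E$, contain [4, Theorem 3.2] and [16, Theorem 2.2].

## 3. Applications to programming problems

The saddle point criteria in [8, Section 3] concern inequality constraints. We add equality constraints that have only the regularity required in Theorem 2.2. The passage from multipliers to saddle points follows [3].

Split $\{1,\dots,p\}$ into disjoint sets $J$ and $K$. Write $\mu_J\cdot c_J=\sum_{j\in J}\mu_jc_j$, and similarly for $K$. Put

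$$
S_K=\{x\in U:\ c_k(x)\le0\ \ \forall k\in K\}.
$$

**Definition 3.1.** Let $\eta:U\to X$, and let $\varphi:U\to\mathbb R$ be $X$-differentiable at $u$. With respect to $\eta$, the function $\varphi$ is

(i) *pseudo-invex at $u$* if, for all $x\in U$, $D\varphi(u)\eta(x)\ge0$ implies $\varphi(x)\ge\varphi(u)$;

(ii) *quasi-invex at $u$* if, for all $x\in U$, $\varphi(x)\le\varphi(u)$ implies $D\varphi(u)\eta(x)\le0$.

### Problem 1: Nonlinear programming

The incomplete Lagrange function of $(P)$ is

$$
L(x,\lambda,\mu_J)=f(x)+\langle\lambda,g(x)\rangle+\mu_J\cdot c_J(x).
$$

**Theorem 3.1.** *Assume the hypotheses of Theorem 2.2 and* (MF). *Let $(\bar\lambda,\bar\mu)$ be multipliers given by that theorem with $\mu_0=1$. Suppose that $L(\cdot,\bar\lambda,\bar\mu_J)$ is pseudo-invex and $\bar\mu_K\cdot c_K$ is quasi-invex at $u$, with respect to the same $\eta$. Then*

$$
L(u,\lambda,\mu_J)\le L(u,\bar\lambda,\bar\mu_J)\le L(x,\bar\lambda,\bar\mu_J)\qquad\forall(x,\lambda,\mu_J)\in S_K\times\mathbb R^n\times\mathbb R_+^{|J|}.
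$$

**Proof.** Feasibility and complementarity give $L(u,\lambda,\mu_J)\le f(u)=L(u,\bar\lambda,\bar\mu_J)$.

Let $x\in S_K$. Then $\bar\mu_K\cdot c_K(x)\le0=\bar\mu_K\cdot c_K(u)$, so $D(\bar\mu_K\cdot c_K)(u)\eta(x)\le0$ by quasi-invexity. By (5), the derivative of $L(\cdot,\bar\lambda,\bar\mu_J)$ at $u$ is nonnegative on $\eta(x)$. Pseudo-invexity gives the second inequality. $\square$

### Problem 2: Generalized fractional programming

Let $f_i,d_i:U\to\mathbb R$, with $d_i>0$, for $i=1,\dots,m$. Consider

$$
(GFP)\qquad\min\ \max_{1\le i\le m}\frac{f_i(x)}{d_i(x)}\quad\text{s.t.}\quad g(x)=0,\quad c_j(x)\le0\quad\forall j=1,\dots,p .
$$

The case $m=1$ is the ordinary fractional problem. Put $Y=\{y\in\mathbb R_+^m:\sum_iy_i=1\}$ and

$$
L_G(x,y,\lambda,\mu_J)=\frac{\sum_iy_if_i(x)+\langle\lambda,g(x)\rangle+\mu_J\cdot c_J(x)}{\sum_iy_id_i(x)} .
$$

**Theorem 3.2.** *Let $u$ solve $(GFP)$ with optimal value $\nu$. Assume that each $f_i-\nu d_i$ is $(X,F)$-differentiable at $u$, and that $g$ and the $c_j$ satisfy* (MF) *and the assumptions made on them in Theorem 2.2. Then there are $\bar y\in Y$, $\bar\lambda\in\mathbb R^n$ and $\bar\mu\in\mathbb R_+^p$, with $\bar\mu_j=0$ for $j\notin I$, such that*

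$$
\Phi=\sum_i\bar y_i(f_i-\nu d_i)+\langle\bar\lambda,g\rangle+\bar\mu_J\cdot c_J
$$

*satisfies $\Phi(u)=0$ and $D(\Phi+\bar\mu_K\cdot c_K)(u)=0$.*

*If, moreover, $\Phi$ is pseudo-invex and $\bar\mu_K\cdot c_K$ is quasi-invex at $u$ with respect to the same $\eta$, then*

$$
L_G(u,y,\lambda,\mu_J)\le L_G(u,\bar y,\bar\lambda,\bar\mu_J)=\nu\le L_G(x,\bar y,\bar\lambda,\bar\mu_J)
$$

*for all $(x,y,\lambda,\mu_J)\in S_K\times Y\times\mathbb R^n\times\mathbb R_+^{|J|}$.*

**Proof.** The function $\max_i(f_i-\nu d_i)$ is nonnegative on the feasible set and vanishes at $u$. So $(u,0)$ minimizes $q$ over $(x,q)\in U\times\mathbb R$ subject to

$$
g(x)=0,\qquad c_j(x)\le0\quad\forall j,\qquad f_i(x)-\nu d_i(x)-q\le0\quad\forall i .
$$

We apply Theorem 2.2 to this problem with the subspaces $X\times\mathbb R$ and $F\times\{0\}$. Its assumptions hold because, for each $Z\subset F$, the space $(Z\times\{0\})+\mathbb R(v,s)$ projects onto $Z(v)$. Condition (MF) holds with the vector $(w,s)$ for large $s$.

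Let $\bar y$ be the multipliers of the last $m$ constraints. The $q$-component of (5) gives $\bar y\in Y$. The $x$-component gives $D(\Phi+\bar\mu_K\cdot c_K)(u)=0$, and complementarity gives $\Phi(u)=0$.

Under the invexity assumptions, the argument of Theorem 3.1 shows that $\Phi\ge0$ on $S_K$. Since

$$
L_G(x,\bar y,\bar\lambda,\bar\mu_J)=\nu+\frac{\Phi(x)}{\sum_i\bar y_id_i(x)},
$$

we obtain the equality and the right-hand inequality. The left-hand inequality follows from $f_i(u)\le\nu d_i(u)$, $g(u)=0$ and $c_j(u)\le0$. $\square$

## References

[1] L.H. An, P.X. Du, D.M. Duc, P.V. Tuoc, Lagrange multipliers for functions derivable along directions in a linear subspace, Proc. Amer. Math. Soc. 133 (2005) 595–604.

[2] M. Bachir, J. Blot, Lagrange multipliers in locally convex spaces, arXiv:2305.06736.

[3] C.R. Bector, S. Chandra, A. Abha, On incomplete Lagrange function and saddle point optimality criteria in mathematical programming, J. Math. Anal. Appl. 251 (2000) 2–12.

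[4] J. Blot, On the multiplier rules, Optimization 65 (2016) 947–955; arXiv:1409.2087.

[5] K.C. Ciesielski, D. Miller, A continuous tale on continuous and separately continuous functions, Real Anal. Exchange 41 (2016) 19–54.

[6] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[7] K. Deimling, Nonlinear Functional Analysis, Springer, Berlin, 1985.

[8] D.M. Duc, N.D. Hoang, L.H. Nguyen, Lagrange multipliers theorem and saddle point optimality criteria in mathematical programming, J. Math. Anal. Appl. 323 (2006) 441–455.

[9] L.A. Fernández, On the limits of the Lagrange multiplier rule, SIAM Rev. 39 (1997) 292–297.

[10] A. Fonda, P. Gidoni, Generalizing the Poincaré–Miranda theorem: the avoiding cones condition, Ann. Mat. Pura Appl. 195 (2016) 1347–1371.

[11] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974) 229–236.

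[12] L. Hurwicz, M.K. Richter, Optimization and Lagrange multipliers: non-$C^1$ constraints and "minimal" constraint qualifications, Adv. Math. Econ. 5 (2003) 97–151.

[13] A.D. Ioffe, A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints, Math. Programming 58 (1993) 137–145.

[14] A. Jourani, F.J. Silva, Metric regularity under Gâteaux differentiability with applications to optimization and stochastic optimal control problems, arXiv:1810.11617.

[15] J.J. Ye, Nondifferentiable multiplier rules for optimization and bilevel optimization problems, SIAM J. Optim. 15 (2004) 252–274.

[16] H. Yilmaz, A generalization of multiplier rules for infinite-dimensional optimization problems, arXiv:2001.07480.
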